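# Surrogate Regret Bounds for Proper Losses without Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate regret bound tells us how close an estimated probability is to the truth when its regret under a proper loss is small. Bao (2023) obtained such a bound from the modulus of convexity of the Bayes risk, and enclosed the resulting rate between two powers. We give simpler proofs of both main theorems of that paper, with the same hypotheses and constants. First, the regret bound follows in one line from the definition of a proper loss, with no representation theorem, Bregman divergence, or derivative. Second, the two power bounds follow together from the argument of Rolle's theorem, with no integration. The proofs use no earlier result on proper losses.

## 1. Introduction

A loss is proper if reporting the true probability minimizes its expectation. In practice the expectation is minimized only approximately, and the estimate is then passed to a task such as classification or ranking. We therefore want a bound of the form

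$$|\eta-\hat\eta|\le\psi(R(\eta,\hat\eta)), \tag{1}$$

where $\eta$ is the true probability, $\hat\eta$ is the estimate, and $R$ is the regret. Bao (2023, Theorem 6) expressed $\psi$ by the modulus of convexity of the negative Bayes risk. The proof turns the regret into a Bregman divergence by the representation of Savage (1971), and compares this divergence with a Jensen gap through a tangent line. The second main theorem of that paper (Theorem 10) bounds the rate by powers. Its proof integrates a logarithmic derivative in the Henstock–Kurzweil sense.

In this work, we remove these tools. For the first theorem (Theorem 2 below), we evaluate the estimate $\hat\eta$ as if the truth were halfway between $\eta$ and $\hat\eta$. For the second (Theorem 5), we fit a power function through two points and look at the extrema of a quotient.

**Related work.** Bao and Takatsu (2025) extended the theory to multiclass losses and $p$-norms. They showed that strict properness characterizes non-vacuous bounds, and that the square-root rate is optimal for a broad class of losses. They too first identify the regret with a Bregman divergence, for which they develop subgradients with infinite entries.

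The devices we use are not new. The closest argument is that of Agarwal (2014, proof of Theorem 4), who evaluates the risk at a mixture of two probabilities to show that strict properness is equivalent to strict concavity of the Bayes risk. Our proof of Theorem 2 is a quantitative reading of that idea. Eq. (5) is the two-point case of the compensation, or Bregman, identity (Banerjee et al., 2005; Harremoës, 2017). Power bounds from the ratio $tf'(t)/f(t)$ go back to Simonenko (1964) and were applied to moduli by Hudzik (1991). Rolle's argument with one-sided derivatives is textbook calculus. Our contribution is to show that these devices suffice for both theorems.

## 2. Review of loss functions

This section collects the definitions we need.

**Notation.** Let $\triangle:=[0,1]$ and $[x]_+:=\max\{x,0\}$. Arithmetic in $[0,\infty]$ follows the convention $0\cdot\infty=0$. A prime denotes the right derivative.

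**Proper losses.** The *pointwise risk* and *Bayes risk* of a loss $\ell:\{0,1\}\times\triangle\to[0,\infty]$ are

$$L(\eta,r):=\eta\,\ell(1,r)+(1-\eta)\,\ell(0,r),\qquad \underline L(\eta):=\inf_{r\in\triangle}L(\eta,r).$$

The risk is affine in $\eta$, so the infimum $\underline L$ is concave, and

$$2L\left(\tfrac{a+b}{2},r\right)=L(a,r)+L(b,r)\qquad\text{for all }a,b,r\in\triangle. \tag{2}$$

Eq. (2) also holds when some terms are infinite, since it involves no subtraction.

The loss is *proper* if $L(\eta,\eta)=\underline L(\eta)$ for all $\eta$. It is *strictly proper* if, in addition, $\eta$ is the only minimizer of $L(\eta,\cdot)$. It is *regular* if all its values other than $\ell(0,1)$ and $\ell(1,0)$ are finite. A regular proper loss has a finite Bayes risk.

**Regret.** The *regret* of a regular proper loss is $R(\eta,r):=L(\eta,r)-\underline L(\eta)\in[0,\infty]$.

## 3. Main results

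This section proves the regret bound (Theorem 2) and the polynomial rate evaluation (Theorem 5). Throughout, $\ell$ is regular and proper.

### 3.1. Preparation: The modulus and its biconjugate

**Definition 1 (Modulus of convexity; Borwein et al., 2009; Bao, 2023)** *The* Jensen gap *and the* modulus of convexity *of $-\underline L$ are*

$$J(a,b):=\underline L\left(\tfrac{a+b}{2}\right)-\frac{\underline L(a)+\underline L(b)}{2},\qquad \delta(\varepsilon):=\inf\{J(a,b)\mid a,b\in\triangle,\ |a-b|\ge\varepsilon\},$$

*where $\varepsilon\in[0,1]$. We write $\varphi:=\delta^{\star\star}$ for the biconjugate, that is, the pointwise supremum of the affine functions lying below $\delta$ on $[0,1]$.*

The modulus is finite, non-negative, and nondecreasing, with $\delta(0)=0$. Hence $\varphi$ is convex and lower semicontinuous with $0\le\varphi\le\delta$. It is nondecreasing because it is convex and minimized at $0$.

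Moreover, $\varphi$ is continuous on $[0,1]$. This holds in the interior by convexity, at $0$ because $\varphi(t)\le t\varphi(1)$, and at $1$ by monotonicity and lower semicontinuity. When $\varphi$ is invertible, its inverse is therefore an increasing function on $[0,\varphi(1)]$. We set $\varphi^{-1}(\rho):=1$ for larger $\rho$.

### 3.2. Main result 1: Regret bounds from the midpoint

**Theorem 2 (Regret upper bounds; Bao, 2023, Theorem 6)** *For a regular proper loss and all $\eta,\hat\eta\in\triangle$,*

$$\delta(|\eta-\hat\eta|)\le\tfrac12R(\eta,\hat\eta). \tag{3}$$

*Equality is attained. If $\varphi$ is invertible, then $|\eta-\hat\eta|\le\varphi^{-1}\big(\tfrac12R(\eta,\hat\eta)\big)$.*

**Proof** Let $m:=(\eta+\hat\eta)/2$. The definition of $\underline L$, Eq. (2), and properness give, in turn,

$$2\underline L(m)\le 2L(m,\hat\eta)=L(\eta,\hat\eta)+L(\hat\eta,\hat\eta)=R(\eta,\hat\eta)+\underline L(\eta)+\underline L(\hat\eta). \tag{4}$$

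This says $2J(\eta,\hat\eta)\le R(\eta,\hat\eta)$, which implies Eq. (3). Both sides vanish at $\hat\eta=\eta$. The last claim follows from $\varphi\le\delta$ and the monotonicity of $\varphi^{-1}$. ■

Equality at $\hat\eta=\eta$ is the tightness established by Bao (2023). Section 4 shows that, for a suitable loss, equality also occurs at any prescribed positive distance.

Eq. (4) does not use that there are only two outcomes. It proves Eq. (3) word for word on any finite probability simplex, with any norm in place of $|\cdot|$ in Definition 1 and Eq. (3). This is the multiclass setting of Bao and Takatsu (2025).

For later use, subtract $\underline L(a)+\underline L(b)$ from Eq. (2):

$$R(a,r)+R(b,r)=2J(a,b)+2R\left(\tfrac{a+b}{2},r\right). \tag{5}$$

Thus $2J(a,b)\le R(a,r)+R(b,r)$ for every $r$, with equality when $r$ is the midpoint.

### 3.3. Main result 2: Polynomial rates from Rolle's argument

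The rates are described by a ratio with denominator $\varphi$, so we first record that this denominator does not vanish. Appendix A.1 derives this directly from Eq. (5).

**Proposition 3** *If $\ell$ is strictly proper, then $\varphi(t)>0$ for all $t\in(0,1]$.*

By convexity, $\varphi$ is then strictly increasing, and hence invertible.

**Definition 4 (Bao, 2023)** *For a strictly proper loss, the* Simonenko order function *is*

$$S(t):=\frac{t\varphi'(t)}{\varphi(t)},\qquad t\in(0,1].$$

At $t=1$, one may take $\varphi'(1)$ to be $\infty$ or the left derivative; the proof below covers both conventions. Convexity and $\varphi(0)=0$ imply that $S\ge1$ and that $S$ is finite on $(0,1)$.

**Theorem 5 (Polynomial rate evaluation; Bao, 2023, Theorem 10)** *Let $\ell$ be regular and strictly proper, and fix $\varepsilon_*\in(0,1]$. Let $p$ and $q$ be the supremum and infimum of $S$ over $(0,\varepsilon_*]$. Then, for all $\varepsilon\in[0,\varepsilon_*]$,*

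$$\varphi(\varepsilon_*)\left(\frac{\varepsilon}{\varepsilon_*}\right)^{p}\le\varphi(\varepsilon)\le\varphi(\varepsilon_*)\left(\frac{\varepsilon}{\varepsilon_*}\right)^{q}. \tag{6}$$

*If $p=\infty$, we read $x^\infty=0$ for $x<1$ and $1^\infty=1$.*

**Proof** The cases $\varepsilon=0$ and $\varepsilon=\varepsilon_*$ are equalities. Otherwise, define $s\in\mathbb R$ by $\varphi(\varepsilon)=\varphi(\varepsilon_*)(\varepsilon/\varepsilon_*)^s$. We must show $q\le s\le p$.

The continuous positive function $g(t):=\varphi(t)/t^s$ takes the same value at both ends of $[\varepsilon,\varepsilon_*]$. It therefore attains its maximum and minimum over this interval at points $u$ and $v$ of $[\varepsilon,\varepsilon_*)$. The right derivatives there satisfy $g'(u)\le0\le g'(v)$. Since

$$g'(t)=\frac{g(t)}{t}\big(S(t)-s\big),$$

we obtain $q\le S(u)\le s\le S(v)\le p$. ■

## 4. Examples of loss functions

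The first example concerns the constant in Theorem 2. The other two are cases that need extra care in the original proofs and none in ours.

**Clipped squared loss.** Fix $\varepsilon\in(0,1]$, put $c:=\varepsilon/2$, and let $\ell(y,r):=(y-\max\{r,c\})^2$. This loss is regular and proper, with

$$R(\eta,r)=(\eta-\max\{r,c\})^2-[c-\eta]_+^2.$$

If $b-a\ge\varepsilon$, the midpoint $m$ of $a$ and $b$ is at least $c$. Eq. (5) then gives $2J(a,b)\ge R(b,m)=(b-m)^2\ge c^2$. Hence $\delta(\varepsilon)\ge c^2/2=\frac12R(\varepsilon,0)$, and Eq. (3) is an equality between positive numbers at $(\eta,\hat\eta)=(\varepsilon,0)$. The factor $\frac12$ cannot be reduced at any distance.

**0-1 loss with random tie-breaking.** Predict $1$ when $r>\frac12$, predict $0$ when $r<\frac12$, and toss a fair coin when $r=\frac12$. The expected error is a regular proper loss with $\underline L(\eta)=\min\{\eta,1-\eta\}$. The line $L(\cdot,\frac12)$ has slope $0$, which is neither one-sided derivative of $\underline L$ at $\frac12$. To write this regret as a Bregman divergence, one must select a subgradient that matches the loss. Eq. (4) involves no such selection.

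**A discontinuous Bayes risk.** Let $\ell(y,r):=1+(y-r)^2$ for $r>0$, with $\ell(0,0):=0$ and $\ell(1,0):=\infty$. This loss is regular and strictly proper. Since $\underline L(0)=0$ and $\underline L(0+)=1$, the function $-\underline L$ is not lower semicontinuous. It falls outside the positivity criterion used by Bao (2023, Proposition 5), whereas Proposition 3 applies.

## 5. Discussion

**Comparison of the proofs.** The table lists what each step relies on.

| Step | Bao (2023) | This work |
|---|---|---|
| Regret bound | Savage representation, regret as a Bregman divergence, tangent-line inequality | Eq. (4), from the definitions |
| Positivity of $\varphi$ | Equivalence of strict properness and strict concavity, then semicontinuity and compactness (for $\delta$) | Eq. (5) on a finite grid |
| Power bounds | Differentiability outside a countable set, Henstock–Kurzweil integral, generalized fundamental theorem of calculus | Sign of a right derivative at an extremum |

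The inequality in Eq. (4) is what the tangent-line inequality becomes once the Savage representation is undone. The risk $L(\cdot,\hat\eta)$ already supports $\underline L$ at $\hat\eta$, and its slope never has to be identified. This is why kinks, endpoints, and infinite losses need no separate treatment.

**The square-root barrier.** Bao (2023, Proposition 11) obtained $\varphi^{-1}(\rho)=\Omega(\sqrt\rho)$ as $\rho\to0+$ for five families of losses, by computing each modulus. Theorem 2 gives this conclusion for every regular strictly proper loss by a telescoping sum (Appendix A.2).

**Proposition 6** *For a regular strictly proper loss, there is $C>0$ such that $\delta(\varepsilon)\le C\varepsilon^2$ for all $\varepsilon\in(0,\frac12]$. Consequently, $\varphi^{-1}(\rho)\ge\sqrt{\rho/C}$ for $0\le\rho\le\varphi(\frac12)$, and $\limsup_{t\to0+}S(t)\ge2$.*

We claim no priority for this phenomenon. Quadratic upper bounds on moduli are classical for norms (Nordlander, 1960), and Bao and Takatsu (2025) treat multiclass proper losses.

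**Limitation of this work.** Proposition 6 concerns the upper limit of $S$ and does not assert that the limit exists. Our proofs of Propositions 3 and 6 are written for binary outcomes, the setting of Bao (2023). Beyond Eq. (3), we do not reprove the multiclass results of Bao and Takatsu (2025).

## Appendix A. Proofs

### A.1. Proof of Proposition 3

**Proof** Take an integer $n>2/t$ and divide $\triangle$ into $n$ equal cells. Let $c$ be the least value of $J(a,b)$ over the cells $[a,b]$. Eq. (5) at the midpoint of each cell, together with strict properness, gives $c>0$.

Any interval $[x,y]\subseteq\triangle$ of length at least $2/n$ contains a cell $[a,b]$. Let $m:=(x+y)/2$. The function $R(\cdot,m)$ is convex and non-negative, so on $[x,y]$ it is at most $R(x,m)+R(y,m)=2J(x,y)$. By Eq. (5),

$$2c\le 2J(a,b)\le R(a,m)+R(b,m)\le4J(x,y).$$

Thus $\delta\ge c/2$ on $[2/n,1]$. Since $\delta\ge0$ elsewhere, the affine function $\varepsilon\mapsto\frac c2(\varepsilon-\frac2n)$ lies below $\delta$ on $[0,1]$. Hence $\varphi(t)\ge\frac c2(t-\frac2n)>0$. ■

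### A.2. Proof of Proposition 6

**Proof** Put $d(r):=\ell(0,r)-\ell(1,r)$ for $r\in(0,1)$, so that $L(\eta,r)=\ell(0,r)-\eta\,d(r)$. For $0<a<b<1$, two applications of Theorem 2 give

$$4\delta(b-a)\le R(a,b)+R(b,a)=(b-a)\big(d(b)-d(a)\big).$$

Divide $[\frac14,\frac34]$ into $n:=\lfloor1/(2\varepsilon)\rfloor$ cells of length $h:=1/(2n)\in[\varepsilon,2\varepsilon]$. Summing over the cells yields $4n\delta(h)\le hD$, where $D:=d(\frac34)-d(\frac14)$. Therefore

$$\varphi(\varepsilon)\le\delta(\varepsilon)\le\delta(h)\le\tfrac12Dh^2\le2D\varepsilon^2.$$

Take $C:=2D$, which is positive by Proposition 3. Substituting $\varepsilon=\varphi^{-1}(\rho)$ gives the bound on the inverse. Finally, if $p<2$ for some $\varepsilon_*$, the lower bound in Eq. (6) would exceed $C\varepsilon^2$ for small $\varepsilon$. Hence $\sup_{(0,\varepsilon_*]}S\ge2$ for every $\varepsilon_*\in(0,1]$. ■
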